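# A Cube-Root Law for Learning Stationary Policies from Noisy Rewards in Reward-Coupled Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how neighborhood size affects the cost of learning a stationary policy in reward-coupled multi-agent reinforcement learning (REC-MARL), the model of Liu, Wei and Ying. We assume bounded noisy rewards and access to a simulator. Let $K$ be the largest number of joint state-action pairs in a neighborhood. For the log-barrier objective with weight $\lambda=2\epsilon$, the worst-case number of samples needed to reach gradient norm $\epsilon$ is
$$\epsilon^{-2}\min\{K^{1/3},\epsilon^{-1}\},$$
up to logarithms and polynomial factors in the number of agents, the number of local states and the horizon. A guarantee that is polynomial in the number of agents and the local dimensions therefore cannot have an exponent of $1/\epsilon$ below $3$. The exponent $2$ costs the cube root of the neighborhood table.

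The lower bound holds for every learner, on networks of polylogarithmically many agents with one state and one or two actions each. The upper bound holds for all REC-MARL problems with bounded rewards. It uses a centralized warm start that need not be computationally efficient.

## 1 Introduction

In networked multi-agent reinforcement learning (MARL), many agents with local information try to maximize a shared return. The joint state-action space is exponential in the number of agents, so one looks for guarantees in terms of smaller quantities. There are two natural candidates. One is the size of a single agent's state and action spaces. The other is the size $K$ of a table indexed by the states and actions of a whole neighborhood, which is generally exponential in the number of neighbors.

Liu, Wei and Ying [1] introduced REC-MARL, in which agents move independently and interact only through their rewards. They showed that the global $Q$-function is an average of neighborhood tables. For their algorithm TD-RDAC they stated a bound of $\tilde O(T^{-1/2})$ on the squared gradient of a log-barrier objective, with a prefactor polynomial in the number of agents and the local dimensions. Each of the $T$ iterations uses about $T$ samples, so gradient norm $\epsilon$ costs $\tilde O(\epsilon^{-8})$ samples.

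Standard methods give two improvements. Variance reduction gives $\epsilon^{-3}$ with no dependence on $K$, and estimating every table gives $K\epsilon^{-2}$. We ask how far one can go beyond these two bounds. We assume bounded noisy rewards and a simulator, and write $R=\min\{K^{1/3},1/\epsilon\}$. Our results are the following.

- **A lower bound.** For barrier weight $\lambda=2\epsilon$ and large $R$, every learner needs $\tilde\Omega(R/\epsilon^2)$ samples (Theorem 1). The hard networks have $O(\log^3R)$ agents, some with a single action. The same bound holds for finding an approximate mixed Nash equilibrium.

- **A matching upper bound.** For every $\lambda\in[0,1]$, $\tilde O(R/\epsilon^2)$ samples suffice, up to polynomial factors in the number of agents, the number of local states and the horizon (Theorem 3). Up to such factors, a guarantee $K^a\epsilon^{-b}$ with $a\ge0$ is achievable at $\lambda=2\epsilon$ exactly when $b\ge2$ and $3a+b\ge3$ (Corollary 1).

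- **Larger barrier weights.** When $K$ is unrestricted, $\tilde\Omega(\epsilon^{-3})$ samples remain necessary for every $\lambda$ between $4\epsilon$ and an inverse polylogarithm of $1/\epsilon$, still with polylogarithmically many agents (Theorem 2).

The cube root comes from a balance. Estimating all tables to accuracy $R\epsilon$ costs $K/(R\epsilon)^2$ samples, and climbing the remaining height $R\epsilon$ costs $R/\epsilon^2$. The two costs agree when $K=R^3$.

The main work is to show that nothing better is possible. We build a chain of about $R$ secrets, each revealed by the previous one through a signal of size about $\epsilon$. The return must rise by about $R\epsilon$ along the chain, but large rewards are cheap to detect. If all the secrets carried rewards of that size in one table of $R^3$ entries, random probing would find a late secret with $\epsilon^{-2}$ samples. We therefore spread the rise over several neighborhoods, like the digits of a binary counter, so that only about $R/2^j$ secrets carry a reward of size $2^j\epsilon$.

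### Related Work

*Upper bounds in networked MARL:* The guarantees in [2, 3] depend on the number of state-action pairs in a neighborhood. For networked Markov potential games, [4] obtained $\tilde O(\epsilon^{-4})$ samples up to approximation errors. The recent work [5] gave finite-sample stationarity bounds for average rewards, with examples showing why global optimality cannot be expected of local gradient methods. For Markov potential games, [6] learned an $\epsilon$-Nash equilibrium in $\tilde O(\epsilon^{-3})$ episodes without exponential dependence on the number of players. Our ascent stage is a known method, combining the Hessian-aided estimator of [7] with the normalized steps of [8]. Sampling broadly before climbing goes back to Aldous [9].

*Lower bounds:* The lower bounds for potential games in [6, 10] are of order $\epsilon^{-2}$. The $\epsilon^{-3}$ bound of [11] concerns stochastic gradient oracles in dimension polynomial in $1/\epsilon$. It was carried to policy optimization in [12], in a black-box model that hides states and actions. As its authors note, that result does not apply directly to ordinary interaction with an MDP. Babichenko and Rubinstein [13] proved query and communication lower bounds for mixed equilibria of potential games with exact payoffs. None of these results determines the trade-off between $K$ and $\epsilon$.

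*Ideas used in the construction:* Geometrically weighted counters are classical [14]. Paths whose positions carry secret certificates appear in [15, 16]. Our averaging over the links of the chain is a hybrid argument in the style of [17]. Replacing a player by a team, as we do for Theorem 2, is also done in [13].

The new part of this paper is the tight dependence on $K$. It rests on matching the length of each secret to the size of its reward, while creating no unintended mixed equilibria.

## 2 Model

We use the model of [1]. There are $N$ agents on an undirected graph, and $\mathcal N(n)$ consists of agent $n$ and its neighbors. Agent $n$ has finite spaces $\mathcal S_n$ and $\mathcal A_n$, a kernel $\mathcal P_n(\cdot|s_n,a_n)$, and a mean reward $r_n(s_{\mathcal N(n)},a_{\mathcal N(n)})\in[0,1]$. The global kernel is the product of the local kernels, and the global reward is $r=\frac1N\sum_nr_n$. Write $S_{\max}$ and $A_{\max}$ for the largest local sizes. The network has **table size at most $K$** if
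$$\prod_{k\in\mathcal N(n)}|\mathcal S_k||\mathcal A_k|\le K\qquad\text{for all }n .$$
The left side is the number of entries of the local $Q$-function in Lemma 1 of [1].

Each agent uses a softmax policy $\pi_{\theta_n}(a_n|s_n)\propto e^{\theta_n(s_n,a_n)}$. Let $V^{\pi_\theta}(\rho)$ be the $\gamma$-discounted return from the initial distribution $\rho$, and let $H=1/(1-\gamma)$. The objective of [1] is
$$L_\lambda(\theta)=V^{\pi_\theta}(\rho)+B_\lambda(\theta),\qquad B_\lambda(\theta)=\sum_n\frac{\lambda}{|\mathcal S_n||\mathcal A_n|}\sum_{s_n,a_n}\log\pi_{\theta_n}(a_n|s_n).$$
We call $\theta$ **$\epsilon$-stationary** if $\|\nabla L_\lambda(\theta)\|\le\epsilon$.

**Samples:** The learner knows everything except the rewards and kernels. In one sample it chooses any $(s,a)$. It then observes a next state and rewards $\tilde r_n\in[0,1]$ with means $r_n$, for all $n$, drawn with fresh randomness. The access-control application of [1] has such noise, since transmissions succeed at random. The learner may be centralized, adaptive and computationally unbounded. Our lower bounds thus also cover distributed learners that see only trajectories.

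**One-state networks:** If every agent has one state, the network is an identical-interest game, and Assumptions 1 and 2 of [1] (exploration and mixing) hold trivially. A product policy is an **$\epsilon$-Nash equilibrium** if no single agent can raise $V$ by more than $\epsilon$. The following standard fact [18, 19] is the reason to take $\lambda$ proportional to $\epsilon$. Without a barrier, every policy sufficiently close to deterministic is $\epsilon$-stationary.

**Lemma 1.** *In a one-state network with $\lambda\ge A_{\max}\epsilon$, every $\epsilon$-stationary policy is a $\lambda$-Nash equilibrium.*

The proof is in Appendix A.1.

## 3 A Hard Family of Networks

We construct one-state networks in which every approximate equilibrium reveals a particular secret (Lemma 2), and that secret is expensive to learn (Lemma 3).

### 3.1 A counter with passwords

Fix an integer $J\ge128$. There are *levels* $j=0,\dots,J-1$ and *times* $t=1,\dots,2^J-1$. The level of a time is the position of its lowest nonzero binary digit. Each time $t$ of level $j$ has a hidden *password* $\sigma_t\in\{0,1\}^{J+2j}$.

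Level $j$ has a counter bit $z_j$ and a register $X_j\in\{0,1\}^{J+2j}$. The password expected in this register is that of the time
$$t_j=t_j(z)=2^j+\sum_{i>j}2^iz_i ,$$
which has level $j$ and depends only on the higher counter bits. Define
$$e_{j\ell}=\mathbf 1\{X_{j\ell}=\sigma_{t_j,\ell}\},\qquad I_j=\prod_{\ell\le J+2j}e_{j\ell},\qquad I'_j=\prod_{\ell\le J}e_{j\ell},\qquad M_j=\sum_{\ell\le J+2j} e_{j\ell},$$
$$G_j=\mathbf 1\{t_j=1\}+\sum_{i\ne j}\mathbf 1\{t_i=t_j-1\}\,I'_i .$$
The $t_i$ are distinct and positive, so $G_j\in\{0,1\}$. For $t_j>1$, it indicates that the first $J$ bits of the preceding password are in place. Set
$$\alpha_j=J^{15}(2+8/J)^j,\qquad\beta_j=\alpha_j/J,\qquad c=J^{-4},\qquad g=J^3 .$$
Note that $\alpha_j\le e^4J^{15}2^j\le J^{16}2^j$. For $y\in\{0,1\}^J$ let
$$U(y,z,X)=\sum_iy_i\Big[\alpha_iI_i\Big(1+c\sum_{j>i}z_jM_j\Big)-\beta_i\Big]+g\sum_jG_jM_j.\tag{1}$$
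In the main construction $y=z$. The separate argument $y$ is needed only for Theorem 2.

Switching bit $i$ on costs $\beta_i$, and earns about $\alpha_i$ if its password is correct. The last sum in (1) gives a weak hint about the next password. The factor containing $c$ gives hints about earlier passwords, and is there to rule out unintended equilibria.

The function $U$ is a sum of at most $5J^3$ terms of four types.

| Type | Term | Indices | Bits read when $y=z$ |
|---|---|---|---|
| (a) | $y_i(\alpha_iI_i-\beta_i)$ | $i$ | $2J+i$ |
| (b) | $c\alpha_iy_iI_iz_je_{j\ell}$ | $i<j$, $\ell$ | $2J+i+1$ |
| (c) | $g\mathbf 1\{t_i=t_j-1\}I'_ie_{j\ell}$ | $i\ne j$, $\ell$ | at most $2J+1$ |
| (d) | $g\mathbf 1\{t_0=1\}e_{0\ell}$ | $\ell$ | at most $J+1$ |

Every term reads at most $3J$ bits and has absolute value at most $\alpha_{J-1}$.

**The network:** Fix $\kappa>0$ with $\kappa\alpha_{J-1}\le1/4$. Each of the $2J^2$ bits of $(z,X)$ is an agent with two actions and mean reward $1/2$. For each term $f$ we add a *monitor*. This is an agent with one action, adjacent to the bits that $f$ reads, with mean reward $1/2+\kappa f(z,z,X)$. Rewards are independent Bernoulli variables.

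The graph does not depend on the passwords. The table size is at most $2^{3J}$, we have $N\le6J^3$, and
$$V^\pi=H\Big(\frac12+\frac\kappa N\,\mathbb E_\pi U(z,z,X)\Big).\tag{2}$$

### 3.2 Equilibria reveal the last password

The next lemma holds for every choice of passwords. It is proved in Appendix A.3.

**Lemma 2.** *Let $\pi$ be a product policy at which no agent can raise $\mathbb E_\pi U(z,z,X)$ by more than $1$. Then $X_0=\sigma_{2^J-1}$ with probability at least $1-1/(2J)$ under $\pi$.*

**Remark 1.** The weights grow by a factor of only $2+8/J$ per level. The top weight is therefore within a polynomial in $J$ of the chain length $2^J$. A fixed ratio above $2$ would not give the exponent $1/3$.

### 3.3 The last password is expensive

A *query* at $(y,z,X)$ returns, for each term $f$, an independent Bernoulli variable with mean $1/2+\kappa f(y,z,X)$. The next lemma is proved in Appendix A.4.

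**Lemma 3.** *Let the passwords be independent and uniform. Any algorithm making at most $2^J/(J^{37}\kappa^2)$ adaptive queries outputs $\sigma_{2^J-1}$ with probability less than $1/3$.*

**Remark 2.** A blind guess at level $j$ succeeds with probability $2^{-J-2j}$, and then produces a signal whose square is about $4^j\kappa^2$. So a blind guess yields about $2^{-J}\kappa^2$ information at every level, up to powers of $J$. This dictates the password lengths, and hence the table size $2^{3J}$.

## 4 Sample Complexity of Stationary Policies

We first state the lower bounds and then give an algorithm that matches them. Recall that $R=\min\{K^{1/3},1/\epsilon\}$.

### 4.1 Lower bounds

Lemmas 1–3 yield the main theorem, proved in Appendix B.

**Theorem 1.** *There are absolute constants $C$ and $R_0$ with the following property. Let $\gamma\in[0,1)$, $R\ge R_0$ and $\lambda=2\epsilon$. There is a family of REC-MARL problems on a common graph, with table size at most $K$, Bernoulli rewards, and at most $6\log_2^3R$ agents having one state and one or two actions each. Any learner that returns an $\epsilon$-stationary policy with probability at least $2/3$ on every member needs at least*
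$$\frac{R}{\epsilon^2\log_2^CR}$$
*samples in the worst case. The same holds for returning a $2\epsilon$-Nash equilibrium.*

The constants are large and have not been optimized, so the theorem is a statement about growth rates.

The analysis in [1] allows any $\lambda$ with $\lambda N\log A_{\max}\le1$. One might hope that a barrier much heavier than $\epsilon$ adds enough concavity to lower the exponent $3$. The next theorem, proved in Appendix C, rules this out over a wide range.

**Theorem 2.** *There is an absolute constant $C$ with the following property. Let $\gamma\in[0,1)$, let $\epsilon$ be sufficiently small, and let $4\epsilon\le\lambda\le(\log_2(1/\epsilon))^{-11}$. Consider one-state networks with at most $3\log_2^6(1/\epsilon)$ agents, at most two actions each, and unrestricted table size. Returning an $\epsilon$-stationary policy with probability at least $2/3$ needs at least $\epsilon^{-3}/\log_2^C(1/\epsilon)$ samples in the worst case.*

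### 4.2 Policy gradient from a coarse model

An *episode at $\theta$* draws a length $\tau\ge1$ with $\Pr(\tau=k)=(1-\gamma)\gamma^{k-1}$, and runs $\pi_\theta$ from $\rho$ for $\tau$ steps. Let $\bar r$ be the average observed reward at the last step. Let $\psi$ be the sum of $\nabla\log\pi_\theta(a|s)$ over all $\tau$ steps. Define
$$\hat g(\theta)=H\bar r\psi+\nabla B_\lambda(\theta),\qquad\hat{\mathcal H}(\theta)=H\bar r(\psi\psi^\top+\nabla\psi)+\nabla^2B_\lambda(\theta).$$

**Algorithm 1: Variance-Reduced Policy Gradient with a Coarse Warm Start**

1. Set $\Lambda=20NH^3$, $\xi=\epsilon/30$, $Q=\lceil\Lambda^2/\xi^2\rceil$ and $\eta=\xi/(\Lambda\sqrt Q)$.
2. If $K^{1/3}>1/\epsilon$, set $\theta^0=0$ and $\Gamma=H$.
3. Otherwise, sample every entry of every neighborhood table $m=\lceil K^{-2/3}\epsilon^{-2}\rceil$ times, and form empirical rewards and local kernels. Choose $\theta^0$ within $m^{-1/2}$ of maximizing $L_\lambda$ in the empirical model. Set $\Gamma=4NH^2\sqrt{\iota/m}$, where $\iota=\ln(NK2^{S_{\max}+2})$.
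4. Let $T=\lceil\Gamma/(\eta\xi)\rceil$. For $k=0,\dots,T-1$:
   - If $Q$ divides $k$, let $v^k$ be the average of $Q$ fresh copies of $\hat g(\theta^k)$.
   - Otherwise draw $\theta'$ uniformly from the segment $[\theta^{k-1},\theta^k]$, run one fresh episode, and set $v^k=v^{k-1}+\hat{\mathcal H}(\theta')(\theta^k-\theta^{k-1})$.
   - Set $\theta^{k+1}=\theta^k+\eta v^k/\|v^k\|$, with $0/0=0$.
5. Return one of $\theta^0,\dots,\theta^{T-1}$ uniformly at random.

Line 3 learns the model only to accuracy about $K^{1/3}\epsilon$. Its purpose is to limit the height that line 4 has to climb.

**Theorem 3.** *Let $\epsilon\in(0,1]$ and $\lambda\in[0,1]$. On every REC-MARL problem of Section 2 with table size at most $K$, with probability at least $2/3$, Algorithm 1 returns an $\epsilon$-stationary policy within*
$$O\Big(N^3H^9\sqrt{S_{\max}+\log(NR)}\;\frac R{\epsilon^2}\Big)$$
*samples.*

**Corollary 1.** *Let $a\ge0$ and $\lambda=2\epsilon$. A worst-case sample bound of the form*
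$$\mathrm{poly}\big(N,S_{\max},A_{\max},H,\log(2/\epsilon)\big)\,K^a\epsilon^{-b}$$
*for finding an $\epsilon$-stationary policy with probability $2/3$ is achievable if and only if $b\ge2$ and $3a+b\ge3$.*

Both are proved in Appendix D. On one-state networks, running Algorithm 1 with $\lambda=\epsilon$ and accuracy $\epsilon/A_{\max}$ gives an $\epsilon$-Nash equilibrium, by Lemma 1. So the same law holds for mixed equilibria of these games, up to a further polynomial factor in $A_{\max}$.

## 5 Conclusion

With noisy rewards, a simulator and $\lambda=2\epsilon$, a stationary policy in REC-MARL costs $\epsilon^{-2}\min\{K^{1/3},\epsilon^{-1}\}$ samples, up to the polynomial and logarithmic factors above. The exponent $8$ implied by [1] can be lowered to $3$, and no further without paying for the neighborhood table.

Three questions remain. We have not determined the dependence on $K$ when $\lambda\gg\epsilon$. Theorem 1 uses single-action agents, so it is tight in the table size but does not give the sharp dependence on the maximum degree. Finally, we do not know whether a distributed or polynomial-time learner can attain the cube root.

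## Appendix A: Properties of the Hard Family

### A.1 Proof of Lemma 1

Let $\Delta_n(a)$ be the change in $V$ when agent $n$ switches to the pure action $a$. Then
$$\epsilon\ge\frac{\partial L_\lambda}{\partial\theta_n(a)}=\pi_{\theta_n}(a)\Delta_n(a)+\lambda\Big(\frac1{|\mathcal A_n|}-\pi_{\theta_n}(a)\Big).\tag{3}$$
Since $\epsilon\le\lambda/|\mathcal A_n|$ and $\pi_{\theta_n}(a)>0$, it follows that $\Delta_n(a)\le\lambda$. ∎

### A.2 Bounds on the incentives

We will use the following consequences of the definitions and of $M_j\le3J$:
$$0\le c\sum_{j>i}z_jM_j\le\frac1J,\qquad0\le g\sum_jG_jM_j\le3J^5,\qquad\sum_{i<j}\alpha_i\le\frac{\alpha_j}{1+8/J},\qquad\beta_j\ge J^{14}.\tag{4}$$

Let $(y,z,X)$ be random, with the pairs $(y_j,z_j)$ and the bits $X_{j\ell}$ mutually independent. No term contains both $y_j$ and $z_j$. So $U=U_0+y_jU_1+z_jU_2$, where $U_0,U_1,U_2$ involve neither variable. Define
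$$Y_j=\mathbb EU_1,\quad Z_j=\mathbb EU_2,\quad p_j=\mathbb EI_j,\quad\mu_j=\mathbb Ey_j,\quad q_j=\mathbb Ez_j,\quad w_j=\sum_{i<j}\alpha_i\mathbb E\big[(y_iI_i)|_{z_j=1}\big],$$
where $|_{z_j=1}$ denotes substitution.

**Lemma 4.** *Let $0\le\vartheta\le1+1/J$.*

*(i) $Y_j+\vartheta Z_j\le2(\alpha_jp_j+\vartheta w_j)-\frac34\beta_j$.*

*(ii) If $p_j\ge1-1/J$, then $Y_j+\vartheta Z_j\ge\beta_j$.*

*(iii) Fix bits $\bar z_i$ for $i>j$, and suppose that $\mathcal E=\{z_i=\bar z_i\text{ for all }i>j\}$ has probability at least $1-\delta$. Let $F_{j\ell}$ be the gain in $\mathbb EU$ from setting $X_{j\ell}$ to $\sigma_{t_j(\bar z),\ell}$ rather than to its complement. Then*
$$F_{j\ell}\ge\mu_j\alpha_jp_j+cq_jw_j+g\,\mathbb EG_j-\delta\big(4\alpha_j(\mu_j+q_j)+6J^5\big).$$

*Proof.* By (1) and (4),
$$\alpha_jp_j-\beta_j\le Y_j\le2\alpha_jp_j-\beta_j .$$
The bit $z_j$ occurs only in the last sum of (1) and in the nonnegative quantities $y_i\alpha_iI_i(1+c\sum_{k>i}z_kM_k)$ with $i<j$. Hence
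$$-(1+1/J)\sum_{i<j}\alpha_i-3J^5\le Z_j\le2w_j+3J^5 .$$
Part (i) follows because $6J^5\le\beta_j/4$.

For (ii), use $(1+1/J)^2/(1+8/J)\le1-4/J$ to obtain
$$Y_j+\vartheta Z_j\ge(\alpha_j-2\beta_j)-(\alpha_j-4\beta_j)-6J^5\ge\beta_j .$$

For (iii), fix $(y,z)$. Then $U$ is a multilinear polynomial in the indicators $e_{i\ell}$, and its nonconstant coefficients are nonnegative. Its derivative $d$ with respect to $e_{j\ell}$ satisfies
$$\alpha_jy_jI_j+cz_j\sum_{i<j}\alpha_iy_iI_i+gG_j\ \le\ d\ \le\ 2\alpha_j(y_j+z_j)+3J^5 .$$
The gain equals $d$ on $\mathcal E$ and is at least $-d$ elsewhere. Thus $F_{j\ell}\ge\mathbb Ed-2\mathbb E[d\mathbf 1_{\mathcal E^c}]$. The pair $(y_j,z_j)$ is independent of all other variables, and in particular of $\mathcal E$. Taking expectations of the two bounds on $d$ gives (iii). ∎

### A.3 Proof of Lemma 2

Here $y=z$, so $\mu_j=q_j$, and the gain of $z_j=1$ over $z_j=0$ is $Y_j+Z_j$. We use the hypothesis in the following form: if one action gains $F>0$ over the other, then the other has probability at most $1/F$.

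We classify the levels from the top down and define bits $\bar z_j$ along the way.

- Level $j$ is *off*, with $\bar z_j=0$, if $q_j\le J^{-7}$.
- Level $j$ is *on*, with $\bar z_j=1$, if $q_j\ge1-J^{-7}$ and $\Pr(X_j=\sigma_{t_j(\bar z)})\ge1-1/(2J)$.

**Claim.** *Suppose that every level above $j$ is on or off. If $q_j>J^{-7}$ or $\mathbb EG_j\ge1/2$, then level $j$ is on.*

By a union bound, Lemma 4(iii) applies with $\delta=J^{-6}$. Put $W=\alpha_jp_j+w_j$. Since $8\delta\alpha_j=8J^{-5}\beta_j\le c\beta_j/16$, we get
$$F_{j\ell}\ge cq_j\Big(W-\frac{\beta_j}{16}\Big)+g\,\mathbb EG_j-\frac6J.\tag{5}$$

First suppose that $W\le\beta_j/8$. Lemma 4(i) gives $Y_j+Z_j\le-\beta_j/2$, so $q_j\le2/\beta_j\le J^{-7}$. The hypothesis of the claim then forces $\mathbb EG_j\ge1/2$. By (5),
$$F_{j\ell}\ge-\frac c8+\frac{J^3}2-\frac6J\ge6J^2 .$$

Now suppose that $W>\beta_j/8$. Then (5) gives
$$F_{j\ell}\ge\frac{J^{10}q_j}{16}+J^3\,\mathbb EG_j-1 .$$
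Under either hypothesis this is at least $J^3/16-1\ge6J^2$.

In both cases each bit of $X_j$ is wrong with probability at most $1/(6J^2)$. There are at most $3J$ bits, so $\Pr(X_j=\sigma_{t_j(\bar z)})\ge1-1/(2J)$. Hence $p_j\ge1-1/(2J)-\delta\ge1-1/J$. Lemma 4(ii) now gives $1-q_j\le1/\beta_j\le J^{-7}$. This proves the claim.

**All levels are on.** By the claim and downward induction, every level is on or off. Suppose that some level is off, and let $j$ be the lowest one. With $u=\sum_i2^i\bar z_i$ we have $t_j(\bar z)=u+1$.

If $u=0$, then $G_j=1$ whenever $z=\bar z$. If $u>0$, let $i$ be the level of $u$. This level is on and $t_i(\bar z)=u$, so $G_j=1$ whenever $z=\bar z$ and $X_i=\sigma_u$. Either way,
$$\mathbb EG_j\ge1-J^{-6}-\frac1{2J}\ge\frac12 .$$
The claim then says that level $j$ is on, a contradiction.

Thus every level is on and $t_0(\bar z)=2^J-1$, which proves the lemma. ∎

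### A.4 Proof of Lemma 3

Let the algorithm make $B\le2^J/(J^{37}\kappa^2)$ queries. Let $\mathbb P$ be the joint law of the passwords, the algorithm's randomness and the transcript. For $1\le u\le2^J-2$, define two other laws by modifying the terms.

- Under $\mathbb P_u$, replace $I'_i$ by $0$ whenever $t_i(z)=u$. This removes the hint from $\sigma_u$ to $\sigma_{u+1}$.
- Under $\mathbb Q_u$, also replace $I_i$ and $I'_i$ by $0$ whenever $t_i(z)>u$.

All means remain in $[1/4,3/4]$, where $\mathrm{KL}(\mathrm{Ber}(p)\|\mathrm{Ber}(q))\le6(p-q)^2$. We apply the chain rule for relative entropy twice.

**Some hint is rarely used.** At a given query, each term of type (c) is changed in $\mathbb P_u$ for at most one value of $u$, and by at most $g$. No other term is changed. Since all the expectations are taken under $\mathbb P$,
$$\sum_u\mathrm{KL}(\mathbb P\|\mathbb P_u)\le6B\cdot5J^3\kappa^2g^2\le30\cdot2^JJ^{-28}.$$
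We may therefore fix $u$ with $\mathrm{KL}(\mathbb P\|\mathbb P_u)\le1/50$.

**Without that hint, later passwords stay hidden.** Under $\mathbb Q_u$, the means depend only on $\sigma_1,\dots,\sigma_u$:

- Type (a) uses a password only if $t_i\le u$.
- Type (b) vanishes unless $t_i\le u$ and $z_j=1$. In that case $t_j<t_i$, because $j>i$.
- Type (c) vanishes unless $t_i<u$ and $t_j=t_i+1$.
- Type (d) uses only $\sigma_1$.

So under $\mathbb Q_u$ the transcript is independent of $(\sigma_t)_{t>u}$.

A term differs between $\mathbb Q_u$ and $\mathbb P_u$ only when $t_i>u$. For types (a) and (b), the difference is at most $\alpha_iI_i$, where $I_i$ is the unmodified indicator. Its mean square under $\mathbb Q_u$ is at most $\alpha_i^22^{-J-2i}\le J^{32}2^{-J}$. For type (c), the difference is at most $gI'_i$, with mean square at most $J^62^{-J}$. Therefore
$$\mathrm{KL}(\mathbb Q_u\|\mathbb P_u)\le6B\cdot5J^3\kappa^2J^{32}2^{-J}\le\frac{30}{J^2}\le\frac1{50}.$$

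By Pinsker's inequality, both $\mathbb P$ and $\mathbb Q_u$ are within total variation distance $1/10$ of $\mathbb P_u$. Under $\mathbb Q_u$ the output equals $\sigma_{2^J-1}$ with probability at most $2^{-J}$. Under $\mathbb P$ it does so with probability at most $2^{-J}+1/5<1/3$. ∎

## Appendix B: Proof of Theorem 1

Let $J$ be the largest integer with $2^JJ^{20}\le R$, and choose $R_0$ so that $J\ge128$. Use the network of Section 3.1 with $\kappa=2N\epsilon\le12J^3\epsilon$. This choice is allowed because
$$\kappa\alpha_{J-1}\le6J^{19}2^J\epsilon\le6/J\le1/4 .$$
The table size is at most $2^{3J}\le R^3\le K$, and $N\le6\log_2^3R$.

By Lemma 1, an $\epsilon$-stationary policy is a $2\epsilon$-Nash equilibrium. At such an equilibrium, (2) shows that no agent can raise $\mathbb EU$ by more than $2\epsilon N/(H\kappa)\le1$. By Lemma 2, taking the likelier action of each agent in $X_0$ gives $\sigma_{2^J-1}$.

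One query simulates one sample. A learner that succeeds with probability $2/3$ for all passwords also does so for random passwords. By Lemma 3, it needs more than
$$\frac{2^J}{J^{37}\kappa^2}\ge\frac{2^J}{144J^{43}\epsilon^2}$$
samples. Maximality of $J$ gives $2^J\ge R/(3J^{20})$, and $J\le\log_2R$. This proves the theorem. ∎

## Appendix C: Proof of Theorem 2

We replace each bit by a team of agents and add a known reward that nearly cancels the team's barrier.

### C.1 The network

Let $J$ be the largest integer with $2^JJ^{31}\le1/\epsilon$. For small $\epsilon$ we have $J\ge128$, $\lambda\le J^{-11}$ and $\epsilon\ge e^{-J^2/6}$.

Replace each bit of $(z,X)$ by a team of $D=J^4$ agents with two actions. Given a joint action, draw the following bits independently, where $k$ is the number of ones in the relevant team:
$$X_{j\ell}\sim\mathrm{Ber}(k/D),\qquad y_j\sim\mathrm{Ber}(k/D),\qquad z_j\sim\mathrm{Ber}(\phi(k/D)).$$
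Both $y_j$ and $z_j$ use the team of counter bit $j$. The function $\phi$ is $0$ up to $1/(4J)$, is $1$ from $1-1/(4J)$ on, and is linear in between. Its slope is at most $1+1/J$.

The monitor of a term $f$ is adjacent to the teams that $f$ reads. It receives a Bernoulli reward with conditional mean $1/2+\kappa f(y,z,X)$. Each team also has its own monitor, with the known reward
$$1-\frac{N\lambda D}{2H}(h_k+h_{D-k}),\qquad h_k=\sum_{i=1}^k\frac1i .$$
We have $N\le3J^6$ and $h_D\le1+4\ln J\le J/6$, so this reward lies in $[0,1]$.

Take $\kappa=ND^2\epsilon\le3J^{14}\epsilon$. Then $\kappa\alpha_{J-1}\le3/(2J)\le1/4$. One query again simulates one sample. Under a product policy, $(y,z,X)$ has the independence required by Lemma 4.

### C.2 Teams follow their incentives

Define an agent's *scaled gain* for $b\in\{0,1\}$ as $D$ times the gain in $\mathbb EU$ from playing $b$ rather than $1-b$.

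**Lemma 5.** *At an $\epsilon$-stationary policy, consider an agent whose probability $x$ of playing $b$ is the smallest in its team. If its scaled gain for $b$ is at least $6J^2$, then $x\ge1-1/(6J^2)$.*

*Proof.* By symmetry take $b=1$. Let $k'$ count the ones played by the other members. Through the team's own monitor, playing $1$ rather than $0$ changes $V$ by
$$\frac{\lambda D}2\,\mathbb E\Big[\frac1{D-k'}-\frac1{k'+1}\Big].$$
The bracket increases with $k'$, and $k'$ stochastically dominates $\mathrm{Bin}(D-1,x)$. We also have the identity
$$\mathbb E\frac1{1+\mathrm{Bin}(D-1,x)}=\frac{1-(1-x)^D}{Dx}.$$
So the change is at least
$$\frac\lambda2\Big[\frac{1-x^D}{1-x}-\frac{1-(1-x)^D}x\Big].$$
The other monitors contribute at least $6J^2\cdot H\kappa/(ND)\ge6J^2D\epsilon$.

By (3), the partial derivative for action $1$ is $x(1-x)$ times the sum of these contributions, plus $\lambda(1/2-x)$. After cancellation,
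$$\epsilon\ge6J^2D\epsilon\,x(1-x)+\frac\lambda2\big[(1-x)^{D+1}-x^{D+1}\big].$$

If $x\le1/(4D)$, the bracket exceeds $0.6$, which contradicts $\lambda\ge4\epsilon$. If $1/(4D)<x<1-1/(6J^2)$, then $x(1-x)\ge1/(8D)$, so the first term exceeds $2\epsilon$. The second term is at least $-e^{-J^2/6}\ge-\epsilon$, which is again a contradiction. ∎

### C.3 Proving Theorem 2

Fix an $\epsilon$-stationary policy. A member of the team of $X_{j\ell}$ has scaled gain $F_{j\ell}$ for the password bit. A member of counter team $j$, whose action $a$ equals $1$ with probability $x$, has scaled gain $Y_j+\vartheta Z_j$ for $1$. Here
$$\vartheta=D\big(\mathbb E[z_j|a=1]-\mathbb E[z_j|a=0]\big),\qquad0\le\vartheta\le\min\{1+1/J,\ Dq_j/x\}.$$

We classify the levels as in Appendix A.3, with new thresholds.

- Level $j$ is *off* if $\mu_j\le1/(8J)$.
- Level $j$ is *on* if $\mu_j\ge1-1/(8J)$ and $\Pr(X_j=\sigma_{t_j(\bar z)})\ge1-1/(2J)$.

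In either case, Hoeffding's inequality gives $\Pr(z_j\ne\bar z_j)\le e^{-2D/(8J)^2}\le e^{-4J}$.

Suppose that all levels above $j$ are on or off. Lemma 4(iii) applies with $\delta=Je^{-4J}$. Since $\delta(8\alpha_j+6J^5)\le1$, it gives
$$F_{j\ell}\ge\mu_j\alpha_jp_j+cq_jw_j+g\,\mathbb EG_j-1.\tag{6}$$
We claim that level $j$ is on if $\mathbb EG_j\ge1/2$ or $\mu_j>1/(8J)$.

If $\mathbb EG_j\ge1/2$, then (6) gives $F_{j\ell}\ge6J^2$.

If $\mu_j>1/(8J)$, take the member of counter team $j$ most likely to play $1$. It has $x>1/(8J)$. Lemma 5 with $b=0$ implies $Y_j+\vartheta Z_j>-6J^2\ge-\beta_j/4$. By Lemma 4(i), $\alpha_jp_j+\vartheta w_j\ge\beta_j/4$. Since $\vartheta\le8J^5q_j$, (6) gives
$$F_{j\ell}\ge\frac{\alpha_jp_j+\vartheta w_j}{8J^9}-1\ge\frac{J^5}{32}-1\ge6J^2 .$$

In both cases Lemma 5 shows that each bit of $X_j$ is wrong with probability at most $1/(6J^2)$. Hence $\Pr(X_j=\sigma_{t_j(\bar z)})\ge1-1/(2J)$ and $p_j\ge1-1/J$. Lemmas 4(ii) and 5 then give $\mu_j\ge1-1/(6J^2)$. This proves the claim.

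The last step of Appendix A.3 now applies unchanged and shows that every level is on. So the policy determines $\sigma_{2^J-1}$. By Lemma 3, the learner needs more than $2^J/(9J^{65}\epsilon^2)$ samples. Finally, $2^J\ge1/(3J^{31}\epsilon)$ and $J\le\log_2(1/\epsilon)$. ∎

## Appendix D: Proof of Theorem 3

Write $L=L_\lambda$ and $L^*=\sup_\theta L(\theta)$.

### D.1 The estimators

**Lemma 6.** *The estimators $\hat g$ and $\hat{\mathcal H}$ are unbiased for $\nabla L$ and $\nabla^2L$. They satisfy $\mathbb E\|\hat g-\nabla L\|^2\le\Lambda^2$ and $\mathbb E\|\hat{\mathcal H}\|^2\le\Lambda^2$. In particular, $L$ is $\Lambda$-smooth.*

*Proof.* We have $V^{\pi_\theta}(\rho)=H\,\mathbb E\bar r$. For softmax policies, $\|\psi\|\le\sqrt{2N}\tau$, $\|\nabla\psi\|\le\tau$ and $\|\nabla^2B_\lambda\|\le\lambda\le1$. Also $\mathbb E\tau^k\le k!H^k$. These bounds justify differentiating the probability of an episode twice under the sum, which gives unbiasedness.

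The variance of $\hat g$ is at most $2NH^2\,\mathbb E\tau^2\le4NH^4$. Moreover,
$$\|\hat{\mathcal H}\|\le H(2N\tau^2+\tau)+1\le4NH\tau^2 ,$$
so $\mathbb E\|\hat{\mathcal H}\|^2\le384N^2H^6\le\Lambda^2$. ∎

### D.2 The warm start

**Lemma 7.** $\mathbb E[L^*-L(\theta^0)]\le\Gamma$.

*Proof.* In line 2, the point $\theta^0=0$ maximizes $B_\lambda$, and $0\le V\le H$. This gives the bound.

In line 3, estimate $\mathcal P_n(\cdot|s_n,a_n)$ from the $m$ samples of one table entry that extends $(s_n,a_n)$. Let $\Delta$ be the largest error among all estimated rewards and all estimated transition probabilities of subsets of the $\mathcal S_n$. Counting both signs, there are at most $NK2^{S_{\max}+2}$ such errors. Each is sub-Gaussian with variance proxy $1/(4m)$. Hence $\mathbb E\Delta\le\sqrt{\iota/(2m)}$.

The true and empirical global kernels are within total variation distance $N\Delta$. Subtracting the two Bellman equations shows that the two values of any policy differ by at most
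$$H(\Delta+N\Delta H)\le2NH^2\Delta .$$
The barrier is the same in both models. Therefore $L^*-L(\theta^0)\le4NH^2\Delta+m^{-1/2}$, whose expectation is at most $\Gamma$. ∎

### D.3 Proving Theorem 3

Let $d^k=v^k-\nabla L(\theta^k)$. When $Q$ divides $k$, Lemma 6 gives $\mathbb E\|d^k\|^2\le\Lambda^2/Q\le\xi^2$.

For other $k$, the increment $v^k-v^{k-1}$ has conditional mean $\nabla L(\theta^k)-\nabla L(\theta^{k-1})$, because $\theta'$ is uniform on the segment. Its conditional second moment is at most $\Lambda^2\eta^2=\xi^2/Q$. Martingale differences are orthogonal, so $\mathbb E\|d^k\|^2\le2\xi^2$ for all $k$.

By smoothness,
$$L(\theta^{k+1})-L(\theta^k)\ge\eta\big(\|\nabla L(\theta^k)\|-2\|d^k\|\big)-\frac{\Lambda\eta^2}2 .$$
Summing, and using Lemma 7 and $\Lambda\eta\le\xi$, we get
$$\frac1T\sum_{k<T}\mathbb E\|\nabla L(\theta^k)\|\le\frac\Gamma{\eta T}+2\sqrt2\,\xi+\frac\xi2\le5\xi=\frac\epsilon6 .$$
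By Markov's inequality, the output is $\epsilon$-stationary with probability at least $5/6$.

Line 4 uses at most $2T+Q$ episodes, each of mean length $H$. Its expected cost is
$$O\big(N^2H^7(\epsilon^{-2}+\Gamma\epsilon^{-3})\big).$$
If $K^{1/3}>1/\epsilon$, then $R=1/\epsilon$, and this is $O(N^2H^8R/\epsilon^2)$. Otherwise $K=R^3$. In that case line 3 costs at most $NKm\le2NR/\epsilon^2$ samples, and $\Gamma\le4NH^2\sqrt\iota\,R\epsilon$ with $\iota=O(S_{\max}+\log(NR))$.

In both cases the expected total cost has the stated order. It exceeds six times its expectation with probability at most $1/6$, which proves the theorem. ∎

### D.4 Proof of Corollary 1

For necessity, fix $\gamma=1/2$ and $x\in(0,1]$. Apply Theorem 1 with $K=\epsilon^{-3x}$ and let $\epsilon\to0$. The prefactor is polylogarithmic in $1/\epsilon$ on these networks, so $3ax+b\ge2+x$. Taking $x=1$ and letting $x\to0$ gives the two conditions.

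For sufficiency, put $a'=\min\{a,1/3\}$. The two conditions give $b\ge3-3a'$. A minimum is at most any weighted geometric mean, so $R\le K^{a'}\epsilon^{-(1-3a')}$. Hence $R/\epsilon^2\le K^a\epsilon^{-b}$, and Theorem 3 gives the claimed bound. ∎
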